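# The Sample Complexity of Stratified Sampling with Unknown Variances

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We study how many samples are needed to estimate the mean of a stratified population to a given accuracy and confidence when the strata variances are unknown. Our answer is a sum of three terms: a range term, Neyman's sample size, and a new *search* term, which is the cost of finding the strata whose variance comes from rare values. For equally weighted strata, we give an online method that attains this sum up to a universal constant on every bounded population, for any number of strata, with or without replacement. Unequal weights inflate only the range term. For binary data we prove a matching lower bound under every hierarchical prior. Apart from a start-up cost, a single method is therefore within a constant factor of the best method for each such prior, without knowing the prior.

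**KEYWORDS**

Stratified Random Sampling; Neyman Allocation; Sequential Estimation; Empirical Bayes; Lower Bounds

## 1. Introduction

A stratified sample estimates a population mean from separate samples of known subgroups, and it is most efficient when effort goes to the subgroups that vary most. Suppose an auditor wants the error rate among the invoices of a thousand branches. Most branches make no errors, while fifty make one error in every few hundred invoices. An auditor who knew which fifty could concentrate on them. An auditor who does not will see long runs of correct invoices everywhere, and must decide how long to keep looking.

Burgess and Chapman [1] proposed an online method for sampling without knowledge of the variances. In their experiments it was competitive with Neyman sampling, which is given the variances, except on data with rare events. This raises two questions. How many samples does a stratified population require when its variances are unknown? Can one method always achieve that number?

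In this paper we answer both up to constant factors. For $K$ strata, accuracy $\varepsilon$ and error probability $\delta$, we identify the cost

$$R+T_{\rm N}+T_{\rm S}.$$

Here $R$ depends on the data widths and $T_{\rm N}$ is Neyman's sample size. The term $T_{\rm S}$ is the size of the smallest pilot survey after which the variance that remains *undetected* is negligible. When the strata have comparable weighted widths, our results are as follows.

- Our method has expected cost $O(R+T_{\rm N}+T_{\rm S})$ on every population, with no logarithmic loss in $K$, $\varepsilon$ or the strata sizes (Theorem 4.6).
- Suppose the data are binary and the strata success rates are drawn from an arbitrary distribution. Every valid method, even one that knows this distribution, has expected cost at least of this order, up to an additive $K+\log(1/\delta)$ (Theorems 5.1 and 5.3).

The search term can be negligible, and it can also exceed the other two by a factor of order $(K/\log(1/\delta))^{1/3}$. Our method pays it only when necessary, because it learns how long to search from all the strata together.

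The paper is organized as follows. Section 2 reviews earlier work and Section 3 provides three lemmas. Section 4 presents the method and bounds its cost, and Section 5 proves its optimality. Section 6 evaluates the bounds on example populations, and Section 7 discusses their scope. Section 8 extends the method to vector data, and Section 9 concludes.

## 2. Background

When the variances are known, Neyman allocation samples each stratum in proportion to its weighted standard deviation [2]. For a single stratum of unknown variance, Dagum, Karp, Luby and Ross [3] gave a method whose expected sample size, for relative error, is optimal up to a constant on every distribution. Related stopping rules use empirical Bernstein bounds [4,5], which have been extended to sampling without replacement [6,7]. The stratified bound of [1] belongs to this family. It is proved for fixed sample sizes, and the online method that minimizes it was evaluated numerically.

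With several strata, Neyman's proportions can be learned asymptotically [8], and recent methods use anytime-valid intervals [9] or posterior sampling [10]. Sequential tests for stratified means are developed in [11]. The finite-sample results closest to ours concern MC-UCB [12,13], which adds an exploration bonus to each estimated standard deviation. With budget $n$, its worst-case pseudo-regret against Neyman allocation is of order $K^{1/3}n^{-4/3}$ up to logarithms, and Bernoulli strata with rare successes give a matching lower bound [12]. Heinrich [14] obtained worst-case rates over mixed-norm classes of finite populations. These lower bounds describe the hardest populations, and MC-UCB can be polynomially wasteful on others (Section 6). To our knowledge, no earlier method is optimal prior by prior with an unrestricted number of strata.

We use several existing ideas. Our final stage, which estimates a variance and then fixes a sample size, follows [3]. Competing with a method that knows the prior is the empirical Bayes criterion of Robbins [15], and undetected variance is a relative of Good's missing mass [16]. Theorem 5.1 adapts the standard change of measure argument [17]. In best-arm identification, that argument is known to miss the cost of learning where to sample [18,19]. Our search term is the corresponding cost for stratified estimation.

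## 3. Preliminaries

Throughout, $\varepsilon>0$ and $0<\delta\le 1/10$, and we write

$$L=\log(1/\delta),\qquad \omega=\varepsilon^2/L .$$

Thus $\omega$ is the order of the variance that an estimate must reach. The letter $C$ denotes universal constants, which may change between occurrences.

### 3.1. Fundamental results

We use two classical results. *Bernstein's inequality* states that a sum of independent centered variables, each bounded by $u$ in absolute value and with total variance $V$, exceeds $\varepsilon$ in absolute value with probability at most $2\exp(-\varepsilon^2/(2V+2u\varepsilon/3))$. *Hoeffding's reduction* [20] states that the expectation of a continuous convex function of a sample sum is no larger without replacement than with replacement.

The first lemma shows that a large variance is unlikely to be badly underestimated.

**Lemma 3.1 (Lower Tail).** *Let $Z$ be a sum of independent variables with values in $[0,u]$. For every $z$,*

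$$\mathbb P(Z\le z)\le e^{-(\mathbb EZ-2z)/(2u)}\qquad\text{and}\qquad(\mathbb EZ-2z)_+\,\mathbb P(Z\le z)\le u .$$

*Proof.* Since $e^{-y}\le1-y/2$ on $[0,1]$, we have $\mathbb Ee^{-Z/u}\le e^{-\mathbb EZ/(2u)}$. Markov's inequality gives the first claim, and $ye^{-y/2}\le1$ gives the second. □

### 3.2. What a pilot sample misses

Consider one stratum of size $N\le\infty$ with values in $[0,a]$. A finite stratum is sampled without replacement. An infinite stratum is a distribution with independent draws, which covers sampling with replacement.

Let $\mu$ and $\sigma^2$ be the mean and variance of a draw, and let $\kappa=\mathbb E(X-\mu)^4/\sigma^4$, with $\kappa=1$ if $\sigma=0$. Then $1\le\kappa\le a^2/\sigma^2$. A value has *side* $0$ if it is at most $a/2$, and side $1$ otherwise. Let $w_b$ be the probability of side $b$. Call the stratum *binary* if its values lie in $\{0,a\}$, and for $1\le m\le N$ define

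$$q_b(m)=\begin{cases}\mathbb P(\text{the first }m\text{ draws all equal }ba)&\text{for a binary stratum,}\\ w_b\,e^{-m/(16\kappa)}&\text{otherwise.}\end{cases}$$

These functions are nonincreasing. If $\sigma>0$, then

$$q_0(m)+q_1(m)\le2e^{-m/(16\kappa)}\le 2e^{-m\sigma^2/(16a^2)}.\tag{1}$$

For a binary stratum with success fraction $p$, this holds because the left side is at most $2e^{-mp(1-p)}$ and $\kappa p(1-p)=1-3p(1-p)\ge1/4$.

**Lemma 3.2 (Pilot Bound).** *Let $X_0$ be one draw, and let $X_1,X_2,\dots$ be a sample without replacement from the whole stratum, independent of $X_0$. Put $\hat v(m)=\frac1m\sum_{k=1}^m(X_k-X_0)^2$. Then:*

(i) $\mathbb E\sup_m\sqrt{\hat v(m)}\le3\sigma$;

(ii) $\mathbb P\big(X_0\text{ has side }b,\ \hat v(4m)<\sigma^2/8\big)\le q_b(m)$ *whenever $4m\le N$.*

*Proof.* Condition on $X_0$ and put $v=\sigma^2+(X_0-\mu)^2$. The averages $\hat v(m)$ form a nonnegative reverse martingale with mean $v$, so $\mathbb P(\sup_m\hat v(m)>y)\le v/y$. Integrating gives $\mathbb E\sup_m\sqrt{\hat v(m)}\le2\sqrt v$. Since $\mathbb Ev=2\sigma^2$, (i) follows.

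For (ii) we may assume $\sigma>0$. Still conditioning on $X_0$, the variable $Y=(X_1-X_0)^2$ satisfies $\mathbb EY^2\le8\kappa v^2$. Hence $\mathbb Ee^{-sY}\le\exp(-sv+4s^2\kappa v^2)$ for $s\ge0$. Hoeffding's reduction and Markov's inequality with $s=1/(16\kappa v)$ give $\mathbb P(\hat v(4m)\le v/2)\le e^{-m/(16\kappa)}$. This settles the nonbinary case.

In the binary case let $X_0=ba$, and let $r$ be the fraction of values different from $X_0$, so that $\sigma^2\le a^2r$. On the event $E=\{\hat v(4m)<\sigma^2/8\}$, fewer than $mr/2$ of the first $4m$ draws differ from $X_0$. Given $E$, exchangeability shows that the first $2m$ draws all equal $X_0$ with probability at least $(1-r/4)^{2m}\ge(1-r/2)^m$. Therefore

$$\mathbb P(E)(1-r/2)^m\le q_b(2m)\le q_b(m)(1-r)^m ,$$

and so $\mathbb P(E)\le q_b(m)$. □

### 3.3. Changing the unobserved data

Our lower bounds alter the part of a population that a method has not seen. The next lemma shows that a large alteration must be statistically detectable.

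**Lemma 3.3 (Rewriting Bound).** *Let $\mathbb P,\mathbb P'$ be joint laws of a record $H$ and a real target. Suppose a function $\hat\mu(H)$ is within $\varepsilon$ of the target with probability at least $1-\delta$ under both. Construct $(H,\mu,\mu')$ so that $(H,\mu)$ has law $\mathbb P$, and $\mu'$ given $H$ has the conditional law of the target under $\mathbb P'$. Suppose $|\mu-\mu'|\ge D$ for a variable $D\ge0$ with*

$$\operatorname{Var}(D\mid H)\le7\varepsilon\,\mathbb E(D\mid H),\qquad \mathbb P\big(\mathbb E(D\mid H)\ge300\varepsilon\big)\ge5/6 .$$

*Then the two laws of $H$ satisfy $\mathrm{KL}(\mathbb P_H\|\mathbb P'_H)\ge L/3$.*

*Proof.* By Chebyshev's inequality, $D>2\varepsilon$ with probability at least $\frac56(1-\frac{28}{300})>\frac34$. So $|\hat\mu-\mu'|>\varepsilon$ with probability at least $0.65$, whereas the error probability under $\mathbb P'$ is at most $\delta$. The divergence of the law of $(H,\mu')$ from $\mathbb P'$ equals $\mathrm{KL}(\mathbb P_H\|\mathbb P'_H)$. By data processing it is at least $0.65L-\log2\ge L/3$. □

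## 4. The Stratified Search Method and Its Cost

This section gives the method and the upper bound. We first fix the setting and define the three costs.

**Definition 4.1 (Problem context).** A population has $K$ strata of known sizes $N_i\le\infty$, weights $\tau_i>0$ and data widths $D_i>0$. After shifting and weighting the data, stratum $i$ has values in $[0,a_i]$ with $a_i=\tau_iD_i$, and the target is $\mu=\sum_i\mu_i$. The quantities of Section 3.2 carry a subscript $i$.

A *method* sequentially chooses strata to draw from, may randomize, stops almost surely, and outputs $\hat\mu$. Its *cost* is its number of draws. It is *valid* if $\mathbb P(|\hat\mu-\mu|>\varepsilon)\le\delta$ for every population.

The strata are partitioned into $G$ *groups*, with $a_i\ge a_g/2$ for $i\in g$, where $a_g=\max_{i\in g}a_i$. Sizes within a group are arbitrary.

For equal $a_i$ we can take $G=1$. In general we can take $G\le1+\log_2(\max a_i/\min a_i)$.

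**Definition 4.2 (The three costs).** The *range cost* and the *Neyman cost* are

$$R=\sum_i\min\Big(N_i,\frac{a_iL}{\varepsilon}\Big),\qquad T_{\rm N}=\min\Big\{\sum_i\min(N_i,m_i):\sum_{i:\,m_i<N_i}\frac{\sigma_i^2}{m_i}\le\omega\Big\}.$$

For group $g$ and side $b$, the size and *hidden variance* of a pilot of depth $m$ are

$$A_{g,b}(m)=\sum_{i\in g}w_{i,b}\min(N_i,m),\qquad B_{g,b}(m)=\frac1m\sum_{i\in g:\,N_i>m}\sigma_i^2\,q_{i,b}(m).$$

The *search cost* is

$$T_{\rm S}=\min\Big\{\sum_{g,b}A_{g,b}(m_{g,b}):\sum_{g,b}B_{g,b}(m_{g,b})\le\omega\Big\}.$$

Both minima are over positive integers, so $T_{\rm N},T_{\rm S}\ge K$.

Using the exact finite population correction would change $T_{\rm N}$ by at most a factor of two. In either minimization, multiplying the allocation by an integer $k$ multiplies its size by at most $k$ and divides its variance by at least $k$. Hence any allocation of size $A$ and variance $B$ shows that

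$$\text{the minimum is at most }A\,(1+B/\omega).\tag{2}$$

### 4.1. Sequential sampling

Algorithm 1 tries budgets $T=1,2,4,\dots$. For each budget it deepens a pilot survey, forms a Neyman plan from it, and tests that plan on fresh data. The test is pooled across strata, so a few surprises reveal that the pilot was too shallow in many others.

The algorithm uses fresh samples both with and without replacement. Each such draw can be simulated with at most one real draw: choose unit labels at random, and give each new label the value of the next real draw.

Let $m_g^0$ be the least power of two that is at least $\max(4,\,a_g\sqrt{L(L+G)}/\varepsilon)$. The *levels* of group $g$ are $m_g^0,2m_g^0,4m_g^0,\dots$. Note that

$$\Big(\frac{a_g}{m_g^0}\Big)^2\le\frac{\omega}{L+G},\qquad F:=\sum_g\sum_{i\in g}\min(N_i,m_g^0)\le4K+4R\sqrt{1+G/L}.\tag{3}$$

---

**Algorithm 1** Stratified Search Method

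*Planning.* For $T=1,2,4,\dots$, run the following round on fresh samples with $\lambda=\sqrt{\omega/T}$. Abandon the round if it would use more than $6T$ draws.

1. Draw $X_{i,0}$ from every stratum. Split each group into two *cells* by the side of $X_{i,0}$.
2. In each nonempty cell $I$, go through the levels $m$ until the test in (c) is passed.
   - (a) If $N_i\le m$, set $n_i=N_i$. Otherwise extend the pilot of Lemma 3.2 to $m$ draws, and set $n_i=\min\big(N_i,\ m+\lceil\sqrt{\hat v_i(m)}/\lambda\rceil\big)$.
   - (b) For each $i\in I$ with $n_i<N_i$, let $\hat\sigma_i^2$ be the average of $(X-X')^2/2$ over $m$ fresh pairs of independent draws.
   - (c) Test whether $\ \sum_{i\in I:\,n_i<N_i}\hat\sigma_i^2/n_i\le36\lambda^2\sum_{i\in I}n_i$.
3. If $\sum_in_i\le T$, the round *succeeds* and planning ends.

*Estimation.*

4. For each $i$ with $n_i<N_i$, recompute $\hat\sigma_i^2$ from $n_i$ fresh pairs. Set $\hat V=\sum_{n_i<N_i}\hat\sigma_i^2/n_i$ and $k=\lceil16(1+\hat V/\omega)\rceil$.
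5. Compute $\mu_i$ exactly where $n_i=N_i$. Elsewhere, average $kn_i$ fresh independent draws. Output the sum.

---

A round that is run to completion takes at most $1+5n_i\le 6n_i$ draws from stratum $i$. So abandonment never affects a round that would have succeeded, and we may analyze each round as if it were completed. Write $V=\sum_{n_i<N_i}\sigma_i^2/n_i$ for the true variance of its plan.

### 4.2. Bound derivation

The analysis has four steps:

1. Theorem 4.3 shows that the output is accurate whatever plan is chosen.
2. Theorem 4.4 shows that successful plans have small variance.
3. Theorem 4.5 shows that rounds with enough budget usually succeed.
4. Theorem 4.6 combines these into the cost bound.

**Theorem 4.3 (Accuracy).** *Given any successful plan, the output is unbiased and $\mathbb P(|\hat\mu-\mu|>\varepsilon)\le\delta$.*

*Proof.* If $n_i<N_i$ then $n_i\ge m_g^0\ge a_iL/\varepsilon$. Thus $\hat V$ has mean $V$ and is a sum of independent terms in $[0,\omega/(2L)]$. By Lemma 3.1, with probability at least $1-\delta^2$ we have $V\le2(\hat V+\omega)\le k\omega/8$.

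Given $k$, the error is a sum of independent centered terms bounded by $\varepsilon/(16L)$, with variance $V/k$. When $V/k\le\omega/8$, Bernstein's inequality bounds the error probability by $2\delta^3$. Finally, $\delta^2+2\delta^3\le\delta$. □

**Theorem 4.4 (Plan variance).** *In every round, $\mathbb E[V\mathbf 1\{\text{success}\}]\le75\omega$.*

*Proof.* For a cell $I$ at level $m$, let $W=\sum_{i\in I:\,n_i<N_i}\sigma_i^2/n_i$ and $n_I=\sum_{i\in I}n_i$. Given the initial draws and pilots, the test statistic has mean $W$ and independent terms in $[0,a_g^2/m^2]$. By Lemma 3.1,

$$\mathbb E\big[(W-72\lambda^2n_I)_+\mathbf 1\{\text{the cell stops at }m\}\big]\le a_g^2/m^2 .$$

By (3), the right side sums to at most $3\omega$ over all levels and the at most $2G$ cells. On success, the final plan satisfies $72\lambda^2\sum_In_I\le72\omega$. □

**Theorem 4.5 (Success).** *If $T\ge C(F+T_{\rm N}+T_{\rm S})$, the round succeeds with probability at least $3/4$.*

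*Proof.* Fix a nonempty cell $I$, belonging to group $g$ and side $b$. Regard its pilots and tests as defined at every level, and put

$$\tilde A(m)=\sum_{i\in I}\min(N_i,m),\qquad\tilde B(m)=\frac1m\sum_{i\in I:\,N_i>m}\sigma_i^2\,\mathbf 1\{\hat v_i(m)<\sigma_i^2/8\}.$$

If $n_i<N_i$ and $\hat v_i(m)\ge\sigma_i^2/8$, then $\sigma_i^2/n_i\le8\lambda^2n_i$. Hence $W\le8\lambda^2n_I+\tilde B(m)$. Call level $m$ *good* if $\tilde B(m)\le\lambda^2\tilde A(m)$. Since $\tilde A(m)\le n_I$, Markov's inequality shows that, given the pilots, the test at a good level fails with probability at most $1/4$.

Let $m^*=m_{g,b}$ be the optimal depth in $T_{\rm S}$, and let $m^\circ$ be the least level that is at least $64m^*$. Let $M_1\ge m^\circ$ be the least level from which all levels are good. It exists because $\tilde B(m)\to0$. Either $M_1=m^\circ$ or the level $M_1/2$ is not good, so

$$\tilde A(M_1)\le\tilde A(m^\circ)+2\lambda^{-2}\sum_{\text{levels }m\ge m^\circ}\tilde B(m).$$

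Given the pilots, the tests are independent, so the stopping level $M$ is at least $2^jM_1$ with probability at most $4^{-j}$. Therefore $\mathbb E\tilde A(M)\le2\,\mathbb E\tilde A(M_1)$.

We now average over the initial draws as well, counting an empty cell as zero. Then $\mathbb E\tilde A(m^\circ)=A_{g,b}(m^\circ)$. Lemma 3.2(ii) gives $\mathbb E\tilde B(m)\le(m^*/m)B_{g,b}(m^*)$ for levels $m\ge m^\circ$. Since $m^\circ\le\max(m_g^0,128m^*)$,

$$\mathbb E\tilde A(M)\le2A_{g,b}(m_g^0)+256A_{g,b}(m^*)+\tfrac18\lambda^{-2}B_{g,b}(m^*).$$

Summed over cells, this is at most $2F+256T_{\rm S}+T/8$.

Next, $n_i\le\min(N_i,M)+1+\min(N_i,\sup_m\sqrt{\hat v_i(m)}/\lambda)$. Applying the Cauchy–Schwarz inequality to the optimal allocation in $T_{\rm N}$ gives

$$\sum_i\min(N_i,\sigma_i/\lambda)\le T_{\rm N}+\sqrt{T_{\rm N}T}.$$

With Lemma 3.2(i), it follows that

$$\mathbb E\sum_in_i\le2F+256T_{\rm S}+T/8+K+3T_{\rm N}+3\sqrt{T_{\rm N}T}.$$

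For large enough $C$ this is at most $T/4$, and Markov's inequality gives the result. □

**Theorem 4.6 (Cost Bound).** *Algorithm 1 is valid, and on every population its expected cost is at most*

$$C\big(R\sqrt{1+G/L}+T_{\rm N}+T_{\rm S}\big).$$

*Proof.* If round $T$ is reached, it costs at most $6T$. On success, estimation costs at most a further $(19+16\hat V/\omega)T$. By Theorem 4.4 the expected total is at most $CT$.

Once $T$ passes the threshold of Theorem 4.5, each doubling of $T$ divides the probability of reaching the round by at least four. So the method stops almost surely, and its expected cost is at most $C(F+T_{\rm N}+T_{\rm S})$. Now apply (3) and Theorem 4.3. □

## 5. Optimality

We now show that each of the three costs is necessary. Fix any valid method, and let $t_i$ be its number of draws from stratum $i$. Its *transcript* consists of its observations and its internal randomness. We assume that its expected cost is finite, since otherwise there is nothing to prove. As before, $\lambda=\sqrt{\omega/T}$.

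### 5.1. The range and Neyman costs

These two costs are necessary even if the distribution generating each stratum is known.

**Theorem 5.1 (Informed Lower Bound).** *Let all units be independent, with those of stratum $i$ having a distribution $P_i$ on $[0,a_i]$ of standard deviation $s_i$. For $N_i=\infty$, the stratum is $P_i$ itself. If $T\ge K+L+\mathbb E\,\mathrm{cost}$, then*

$$\sum_i\min\big(N_i,\max(s_i/\lambda,\ a_iL/\varepsilon)\big)\le CT.\tag{4}$$

*Consequently $R+\mathbb ET_{\rm N}\le CT$.*

*Proof.* By reflection, it suffices to bound the sum over the set $J$ of strata for which $P_i$ has mean at most $a_i/2$. Put $\rho=L/(8T)$ and $\gamma=\varepsilon/T$. Leave the other strata unchanged, and for $i\in J$ define $P_i'$ as follows.

- If $s_i\ge2a_i\sqrt\rho$, give $P_i'$ the density $1+\sqrt\rho\,(x-\mathbb E_{P_i}X)/s_i$ with respect to $P_i$. This density lies in $[1/2,3/2]$.
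- Otherwise, let $P_i'$ be the mixture of $P_i$ and a point mass at $a_i$, with weight $\rho$ on the point mass.

In both cases $P_i'$ is stochastically larger than $P_i$, and $\mathrm{KL}(P_i\|P_i')\le2\rho$. For the first case we use $-\log(1+y)\le-y+y^2$ for $y\ge-1/2$. The mean increases by some $d_i\ge\max(s_i\sqrt\rho/4,\ a_i\rho/2)$. By the chain rule, the divergence between the two laws of the transcript $H$ is at most $2\rho\sum_i\mathbb Et_i\le L/4$.

Let $y_i=\min(N_i,d_i/\gamma)$, which is at least $1/16$ of the $i$th term of (4). Given $H$, couple each unobserved unit $X\sim P_i$ with a value $X'\sim P_i'$ such that $X'\ge X$, independently across units. Define $D$ as the sum of the following contributions from $i\in J$.

- An infinite stratum contributes the constant $d_i=\gamma y_i$.
- A finite stratum contributes $(\gamma y_i/d_i)(X'-X)/N_i$ for each unobserved unit.

Since $\gamma y_i\le d_i$, we have $\mu'-\mu\ge D$. Each random term lies between $0$ and $\gamma a_i/d_i\le16\varepsilon/L\le7\varepsilon$, so $\operatorname{Var}(D\mid H)\le7\varepsilon\,\mathbb E(D\mid H)$. Also,

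$$\mathbb E(D\mid H)=\gamma\sum_{i\in J}y_i(1-t_i/N_i)\ge\gamma\sum_{i\in J}(y_i-t_i).$$

With probability at least $5/6$ the cost is at most $6T$. So $\sum_Jy_i\ge306T$ would contradict Lemma 3.3. This proves (4), and hence $R\le CT$.

Finally, take $m_i=\max(1,\lceil s_i/\lambda\rceil)$, an allocation of size at most $CT$. Since $\mathbb E\sigma_i^2\le s_i^2\le\lambda^2m_i^2$, its expected variance is at most $\lambda^2CT=C\omega$. By (2), $\mathbb ET_{\rm N}\le CT$. □

### 5.2. The search cost

Now let the strata have independent random rates $p_i\in[0,1]$. Given the rates, each unit of stratum $i$ is independently $a_i$ with probability $p_i$, and $0$ otherwise. Put

$$T=K+L+\mathbb E\,\mathrm{cost},\qquad w_i=\mathbb E(1-p_i),\qquad\nu_i(m)=\frac{\mathbb E[p_i(1-p_i)^{4m-1}]}{w_i}.$$

Perturbing the rates, as in Theorem 5.1, cannot capture the search cost, because a method may find a few variable strata and measure them precisely. We instead perturb *how many* strata are variable.

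**Theorem 5.2 (Search Inequality).** *Let $J$ be a set of strata with $w_i>0$, and let integers $m_i$, $i\in J$, satisfy*

$$a_iL/\varepsilon\le m_i\le\min(N_i/2,\,T),\qquad a_i^2\,\nu_i(m_i)\ge\lambda^2m_i^2 .$$

*Then $\sum_{i\in J}w_im_i\le CT$.*

*Proof.* By adding at most $K$ draws we may assume that every $t_i\ge1$, and still $\sum_i\mathbb Et_i\le T$. When considering a single stratum we drop the index and write $\nu=\nu(m)$. We have

$$L/T\le\nu\le1/m .$$

The first inequality follows from the hypotheses, and the second from $p(1-p)^{4m-2}\le1/m$.

Write $p=Q(U)$, where $Q$ is the quantile function of $p$ and $U$ is uniform on $(0,1)$. Call the stratum *quiet* if $U\le w/2$, and put $\bar p=Q(w/2)$. Then $p\le\bar p$ if the stratum is quiet, and $p\ge\bar p$ otherwise.

*Step 1: strata with $\bar p>\nu/2$.* When such a stratum is not quiet, its standard deviation $s=a\sqrt{p(1-p)}$ is at least $(1-p)a\sqrt{\bar p}\ge(1-p)\lambda m/2$. Since $\mathbb E[1-p;\ \text{not quiet}]\ge w/2$, we get

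$$\mathbb E\min(N,s/\lambda)\ge wm/4 .$$

Apply (4) conditionally on the rates, with budget $T+\mathbb E(\mathrm{cost}\mid\text{rates})$. A larger budget only decreases $\lambda$. Taking expectations gives $\sum w_im_i\le CT$ over these strata. We may therefore assume that $\bar p\le\nu/2$ throughout $J$.

For integers $0\le t\le1/\nu$, this assumption gives

$$Z(t):=\mathbb E(1-p)^t\ge\tfrac w2(1-t\bar p)\ge w/4.\tag{5}$$

*Step 2: a second prior.* Let $\varphi=(1-p)^{2m}$. Define $\psi=-\varphi$ when the stratum is not quiet and $\psi=\beta$ when it is, with the constant $\beta$ chosen so that $\mathbb E\psi=0$. Since $\mathbb E\varphi\le w$, we have $0\le\beta\le2$. Under $\mathbb P'$, give each $U_i$ with $i\in J$ the density $1+\eta_i\psi_i$, independently, where

$$\eta=\frac1{10}\sqrt{\frac{L}{T\nu}}\le\frac1{10}.$$

Call a stratum *exposed* if a nonzero value has been drawn from it. Let $H$ consist of the transcript together with $U_i$ for every exposed stratum. The likelihood of the transcript factorizes over strata, so the $U_i$ are independent given $H$. The likelihood ratio of $H$ is therefore $\prod_{i\in J}(1+\eta_iM_i)$, where $M_i=\mathbb E(\psi_i\mid H)$. Since $\mathbb EM_i=0$,

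$$\mathrm{KL}(\mathbb P_H\|\mathbb P'_H)\le\sum_{i\in J}\eta_i^2\,\mathbb EM_i^2 .$$

For an exposed stratum, $M=\psi$. For an unexposed one, $M=\mathbb E[\psi(1-p)^t]/Z(t)$, with $t$ held fixed inside the expectation. In that case $0\le M\le\beta$, because $\psi$ has mean zero and is positive only where $p$ is smallest.

*Step 3: the divergence is small.* We split $\mathbb EM^2$ into three parts.

- The event $t>1/\nu$ contributes at most $4\nu\,\mathbb Et$, by Markov's inequality.
- If the stratum is unexposed and $t\le1/\nu$, the Cauchy–Schwarz inequality gives
$$MZ(t)=\mathbb E\big[-\psi\,(1-(1-p)^t)\big]\le\mathbb E\big[\varphi\sqrt{tp}\,\big]\le w\sqrt{t\nu}.$$
By (5), $M^2\le16t\nu$, so this event contributes at most $16\nu\,\mathbb Et$.
- A draw that follows $j\le1/\nu$ zeros may expose the stratum. Given the past, its expected contribution is
$$\frac{\mathbb E[\psi^2p(1-p)^j]}{Z(j)}\le\frac{w\nu+2w\bar p}{w/4}\le8\nu .$$
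These draws contribute at most $8\nu\,\mathbb Et$ in total.

Hence $\mathbb EM^2\le28\nu\,\mathbb Et$, and the divergence is at most $0.28L<L/3$.

*Step 4: coupling the populations.* Condition on $H$. Exposed strata and strata outside $J$ have the same conditional law under both priors, and we leave them unchanged.

For an unexposed stratum in $J$, the second conditional law of $U$ has density $(1+\eta\psi)/(1+\eta M)$ with respect to the first. This density is a constant at least $1$ on the quiet set, and is at most $1$ elsewhere. We therefore obtain the second law by replacing a non-quiet $U$, with probability

$$\frac{\eta(\varphi+M)}{1+\eta M}\ge\frac{\eta\varphi}2,$$

by a draw from the first law restricted to the quiet set. We couple the unobserved units using common uniform variables. No stratum mean increases.

Consider an unexposed stratum in $J$ with $t<m$. Put $\Delta=\min(p-\bar p,1/m)$ if $U$ was replaced, and $\Delta=0$ otherwise. The stratum mean falls by at least a variable $d$ distributed as $a\,\mathrm{Bin}(N-t,\Delta)/N$, or by at least $d=a\Delta$ if $N=\infty$. Since $t<m\le N/2$ and $a/m\le\varepsilon/L$,

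$$\mathbb E(d\mid\Delta,H)\ge a\Delta/2,\qquad\mathbb E(d^2\mid\Delta,H)\le2a^2\Delta/m\le2\varepsilon\,\mathbb E(d\mid\Delta,H).$$

Moreover, $\min((p-\bar p)_+,1/m)\ge(p-\bar p)_+(1-p)^m$. Using $t\le m-1$ and $Z(t)\le w$, we obtain

$$\mathbb E(\Delta\mid H)\ge\frac{\eta}{2w}\,\mathbb E\big[(p-\bar p)_+(1-p)^{4m-1}\big]\ge\frac\eta2(\nu-\bar p)\ge\frac{\eta\nu}4 .$$

Since $a\sqrt\nu\ge\lambda m$, it follows that $\mathbb E(d\mid H)\ge m\varepsilon/(80T)$.

*Step 5: the total change is large.* Let $D$ be the sum of these conditionally independent variables $d$. Then $\mu-\mu'\ge D$ and $\operatorname{Var}(D\mid H)\le2\varepsilon\,\mathbb E(D\mid H)$. Define

$$Y=\sum_{i\in J}m_i\mathbf 1\{\text{the first }m_i\text{ units of stratum }i\text{ are zero}\},$$

where units are listed in drawing order, whether or not they are drawn. A stratum counted in $Y$ either has $t_i\ge m_i$ or is included in $D$. Hence

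$$\mathbb E(D\mid H)\ge\frac{\varepsilon}{80T}\Big(Y-\sum_it_i\Big).$$

By (5), $\mathbb EY\ge\frac14\sum_Jw_im_i$. By independence and $m_i\le T$, we have $\operatorname{Var}Y\le T\,\mathbb EY$.

Suppose that $\sum_Jw_im_i\ge2\cdot10^5\,T$. Then each of the events $Y\ge25000T$ and $\sum_it_i\le12T$ has probability at least $11/12$. Together they imply $\mathbb E(D\mid H)\ge300\varepsilon$. Lemma 3.3 now contradicts Step 3. □

We call the model *hierarchical* if the rates within each group $g$ share a distribution $\Pi_g$. These distributions are arbitrary.

**Theorem 5.3 (Search Lower Bound).** *In every hierarchical binary model, $\mathbb ET_{\rm S}\le C(K+L+\mathbb E\,\mathrm{cost})$.*

*Proof.* Theorem 5.1, applied conditionally on the rates, gives $R\le CT$. We describe the construction for side $0$. Side $1$ is obtained by exchanging $p$ and $1-p$.

Within group $g$ the quantities $w$ and $\nu$ are common. If $w=0$ this side contributes nothing, so assume $w>0$. Let $\bar m$ be the largest integer $m\in[1,T]$ with $a_g^2\nu(m)\ge4\lambda^2m^2$, or $0$ if there is none. Since $\nu$ is nonincreasing, this inequality also holds for all $1\le m\le\bar m$.

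Put $m_i=\min(\bar m,\lfloor N_i/2\rfloor)$. Theorem 5.2 applies to the strata, across all groups, with $m_i\ge a_iL/\varepsilon$. The remaining $m_i$ sum to at most $R$. Thus

$$\sum_g\sum_{i\in g}w\min(N_i,\bar m)\le CT.\tag{6}$$

Choose the depth $\ell=4(\bar m+1)+\lceil a_gL/\varepsilon\rceil$. Let $A_i$ and $B_i$ be the contributions of stratum $i$, over both sides, to the size and hidden variance at these depths. They are random because the population is random, and the pairs $(A_i,B_i)$ are independent. By (6), $\bar m\le T$ and $R\le CT$, we have

$$\sum_i\mathbb EA_i\le CT,\qquad A_i\le CT .$$

Suppose $N_i>\ell$. Side $0$ then contributes $w\ell$ to $\mathbb EA_i$. The variance $\sigma_i^2$ is at most $a_g^2$ times the fraction of nonzero units. Given $p$ and $\ell$ initial zeros, this fraction has mean at most $p$. So side $0$ contributes at most $a_g^2\,\mathbb E[p(1-p)^\ell]/\ell$ to $\mathbb EB_i$. There are two cases.

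- If $\bar m+1\le T$, this is at most $a_g^2w\,\nu(\bar m+1)/\ell\le\lambda^2w\ell$, by the maximality of $\bar m$.
- Otherwise $\ell>T$. Since $p(1-p)^{\ell-1}\le1/\ell$, it is at most $wa_g^2/\ell^2\le w\omega\le\lambda^2w\ell$.

Hence $\mathbb EB_i\le\lambda^2\,\mathbb EA_i$, and $\sum_i\mathbb EB_i\le C\omega$. By (2) and independence,

$$\mathbb ET_{\rm S}\le\sum_i\mathbb EA_i+\frac1\omega\Big(\sum_i\mathbb EA_i+CT\Big)\sum_i\mathbb EB_i\le CT .\qquad\square$$

### 5.3. One method for every prior

Combining the upper and lower bounds gives our main result.

**Theorem 5.4 (Simultaneous Optimality).** *In every hierarchical binary model, and for every valid method $\mathcal M$, including methods that know all the $\Pi_g$,*

$$\mathbb E\,\mathrm{cost}(\text{Algorithm 1})\le C\sqrt{1+G/L}\,\big(K+L+\mathbb E\,\mathrm{cost}(\mathcal M)\big).\tag{7}$$

*In particular, the factor is a universal constant when $G\le L$, which includes all designs with equal weighted widths.*

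*Proof.* Average Theorem 4.6 over the population. Bound $R+\mathbb ET_{\rm N}$ by applying Theorem 5.1 conditionally on the rates, and bound $\mathbb ET_{\rm S}$ by Theorem 5.3. □

Inequality (7) is preserved by averaging, so it also holds when the $\Pi_g$ are themselves random. It further shows that, for real-valued data, knowing the distribution of the variances does not help in the worst case.

**Corollary 5.5 (General bounded data).** *Let every $N_i=\infty$, and let each $\Pi_g$ be supported on $[0,1/2]$. Replace the binary strata by arbitrary distributions on $[0,a_i]$ with the same variances $a_i^2p_i(1-p_i)$. The expected cost of Algorithm 1 still satisfies (7), with the right side evaluated on the binary model.*

*Proof.* The costs $R$ and $T_{\rm N}$ do not change. Let $m$ be the optimal side-$0$ depth of a group in the binary population, and use depth $64m$ on both sides in the new one. The binary strata have $w_{i,0}\ge1/2$, so the size grows by at most a factor of $128$. By (1), each new stratum with $\sigma_i>0$ satisfies

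$$q_{i,0}(64m)+q_{i,1}(64m)\le2e^{-2mp_i}\le2(1-p_i)^m,$$

so the hidden variance does not increase. Thus $T_{\rm S}$ grows by at most a factor of $128$, and the proof of Theorem 5.4 applies. □

## 6. Example Populations

We now evaluate the costs on three examples, each with $G=1$.

For comparison, suppose the variances are supplied. One can then skip planning and run steps 4 and 5 with $n_i=\min(N_i,\max(m_i,\lceil a_iL/\varepsilon\rceil))$, where the $m_i$ attain $T_{\rm N}$. This method is valid, and costs at most $C(R+T_{\rm N})$ when the supplied variances are right. By Theorem 5.1, this is the optimal order for an informed method, up to the start-up cost.

**Example Population 1 (Light tails).** Suppose every $\kappa_i\le\kappa$. By (1),

$$T_{\rm S}\le K\Big\lceil16\kappa\log\Big(2+\frac2\omega\sum_i\sigma_i^2\Big)\Big\rceil .$$

So Algorithm 1 matches the informed cost after a logarithmic number of draws per stratum. This is consistent with the experiments on beta-distributed data in [1].

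**Example Population 2 (One variable stratum).** Take $K$ infinite strata with weights $1/K$ and widths $1$. Let one be a fair coin and the others identically zero, and set $\varepsilon=K^{-2}$. Then $R=LK^2$, $T_{\rm N}\le K+LK^2/4$, and Example 1 applies with $\kappa=1$. For fixed $\delta$, the methods compare as follows.

- Algorithm 1 uses $O(K^2)$ draws.
- The bound of [1] needs order at least $K^4$ draws to certify this accuracy. With $n$ draws, its squared radius is at least $\frac4{17}\sum_iK^{-2}/m_i\ge\frac4{17n}$.
- MC-UCB [12] needs order at least $K^{7/3}$ draws. It samples the stratum maximizing $(\hat\sigma_i+\alpha/\sqrt{m_i})/m_i$, with $\alpha\ge1$. When the coin has received $n_1$ draws, every other stratum has therefore received order at least $n_1^{2/3}$, and the accuracy requires $n_1$ of order $K^2$.

**Example Population 3 (Scattered rare events).** Let $K\ge L$, $a_i=1$ and $N_i=\infty$. Put $k=K^{2/3}L^{1/3}$ and $\varepsilon=\sqrt{kL}/K$, so that $\omega=k/K^2$. Let each rate be $1/K$ with probability $k/K$, and $0$ otherwise. The number $k'$ of variable strata has mean $k$ and second moment at most $2k^2$.

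Here $R=Kk$ and $T_{\rm N}\le K+k'^2K/k$, so the expected informed cost is $O(Kk)$. By the Paley–Zygmund inequality, $k'\ge k/2$ with probability at least $1/8$. On that event, the hidden variance on side $0$ is at least $k/(16Km)$ at every depth $m\le K$. This forces $m\ge K/16$, and so $T_{\rm S}\ge K^2/32$.

By Theorem 5.3, for large $K$ every valid method needs order $K^2$ draws. This exceeds the informed cost by a factor of order $K/k=(K/L)^{1/3}$.

No larger gap is possible for infinite strata of a common width $a$. By (1), the hidden variance at depth $m$ is at most $Cam^{-3/2}\sum_i\sigma_i$. Also $T_{\rm N}\ge(\sum_i\sigma_i)^2/\omega$ and $R^2=K^2a^2L/\omega$. Solving for $m$ gives

$$T_{\rm S}\le C\big(K+(K/L)^{1/3}\,T_{\rm N}^{1/3}R^{2/3}\big).$$

This is the fixed-confidence counterpart of the worst-case rate in [12].

## 7. Discussion

In Examples 2 and 3, almost every stratum shows only zeros. Searching those strata deeply is wasteful in the first case and necessary in the second, and a stratum's own data do not distinguish the two. An exploration bonus computed from each stratum's sample count does not use the evidence that does distinguish them, which is how often *other* strata have turned out to be variable. The pooled test in Algorithm 1 uses this evidence.

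The results have several limitations. The constants are large, and we have neither optimized them nor tested the method numerically. The additive $K+L$ in (7) means that we do not address budgets too small to visit every stratum. The search lower bound is an average over a prior on binary populations. For general real-valued data we prove the informed bound of Theorem 5.1 and the worst-case statement of Corollary 5.5.

Some dependence on $G$ in (7) is unavoidable. With $G=K$ and point-mass priors, the competitor knows every variance, and Example 3 shows that no single method can match all such competitors. The best factor for general groupings therefore lies between the orders $(1+G/L)^{1/3}$ and $(1+G/L)^{1/2}$.

In the Shapley value application of [1], a player's marginal contributions are stratified by coalition size. These strata have very different sizes but equal weights and widths, so Theorem 4.6 applies with $G=1$. Our lower bounds do not apply to algorithms that exploit further structure of the game.

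## 8. Multidimensional Extension

The upper bound extends to vectors with no dependence on the dimension. Let stratum $i$ lie in a set of diameter $a_i$ in a separable Hilbert space. Define $\sigma_i^2=\mathbb E\|X-\mu_i\|^2$ and $\kappa_i=\mathbb E\|X-\mu_i\|^4/\sigma_i^4$. Assign every value to side $0$, and put $q_{i,0}(m)=e^{-m/(16\kappa_i)}$.

**Theorem 8.1 (Vector Cost Bound).** *With squared differences replaced by squared distances, Algorithm 1 satisfies $\mathbb P(\|\hat\mu-\mu\|>\varepsilon)\le\delta$ and the cost bound of Theorem 4.6.*

*Proof.* Part (i) and the nonbinary case of Lemma 3.2 use only

$$\mathbb E\|X-x\|^2=\sigma^2+\|x-\mu\|^2,\qquad\mathbb E\|X-x\|^4\le8\big(\kappa\sigma^4+\|x-\mu\|^4\big),$$

and both hold in a Hilbert space. The statistic $\|X-X'\|^2/2$ has mean $\sigma^2$ and is at most $a^2/2$, so all the variance estimates are analyzed as before. Finally, Bernstein's inequality holds in a Hilbert space in the form stated in Section 3.1, with $V$ the sum of the expected squared norms [21, Theorem 3.4]. □

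## 9. Conclusions and Future Work

The cost of stratified sampling with unknown variances is the cost of informed Neyman sampling plus the cost of a search. We have expressed the search cost explicitly, given one method that attains it, and shown that it is necessary in every hierarchical binary model.

Three problems remain open. The first is to determine the exact dependence on the number of groups. The second is to treat budgets below $K$, where a method must also choose which strata to visit. The third is to reuse pilot data in the final estimate, which should give much better constants in practice.
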